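\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{rem}{Remark}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Perp}{\perp\!\!\!\perp}

\title{A Short Proof of a Law Relating Mutual and Directed Informations
in Closed-Loop Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Derpich, Silva and
{\O}stergaard on information flow in causal feedback loops. The theorem
decomposes the directed information across one block of the loop and bounds
it by the mutual information between the block's output and the exogenous
signals entering elsewhere. It also asserts equality when those signals are
independent of the block's noise. Our proof applies one form of the chain
rule three times and allows arbitrarily distributed signals. It needs no
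auxiliary Markov chain, and it shows in addition that the gap in the bound is
at most the mutual information between the noise and the other exogenous
signals. This estimate and the equality require that the window of input
samples read by the block never shrink, as is the case for every constant
delay. The original statement omits this condition. We show that the equality
fails, for some system, under every delay profile that violates it.
\end{abstract}

\section{Introduction}\label{sec:intro}
Massey's directed information~\cite{massey90},
\begin{align}\label{eq:massey}
 I(x^k\to y^k)\triangleq\sum_{i=1}^k I(x^i;y(i)\mid y^{i-1}),
 \qquad x^i\triangleq(x(1),\ldots,x(i)),
\end{align}
takes the place of mutual information in many problems with feedback. These
include channel capacity~\cite{kramer98,lieli11} and rate-limited
control~\cite{tanaka}; see~\cite{survey} for a recent account.

A basic question is how~\eqref{eq:massey} compares with the information that
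$y$ carries about signals originating outside the loop. For a message $r^k$
sent over a discrete channel with feedback, Massey showed that
\begin{align}\label{eq:massey_bound}
 I(r^k;y^k)\leq I(x^k\to y^k).
\end{align}
He did so under the hypothesis that $y(i)$ is conditionally independent of the
message given $(x^i,y^{i-1})$. Li and Elia~\cite{lieli11} identified the
difference between the two sides for discrete channels with noisy feedback.

Derpich, Silva and {\O}stergaard~\cite{dso13} considered a loop of arbitrary
causal blocks. Let $s$ be the noise of the block that maps $x$ to $y$, and let
$\theta$ collect all the other exogenous signals. Their main
result~\cite[Theorem~1]{dso13} reads
\begin{align}\label{eq:dso}
 I(x^k\to y^k)=I(\theta^k\to y^k)-I(\theta^k\to y^k\parallel x^k)
 \leq I(\theta^k;y^k),
\end{align}
with equality if $s$ is independent of $\theta$ (written $s\Perp\theta$). The
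equality is their law of conservation of information flow. It is the
substantial part of the theorem, because the conditional independence that
Massey assumes must now be extracted from the structure of the loop.

The proof of the equality in~\cite{dso13} has three ingredients. A lemma
states that independent exogenous signals stay independent given the signals
exchanged in the loop. From it one deduces the Markov chain
$y(i)\leftrightarrow(x^i,y^{i-1})\leftrightarrow\theta^i$ (for zero forward
delay). A separate appeal to causality then replaces $\theta^i$ by $\theta^k$.
The lemma is proved by conditioning on events that may have probability zero,
and for continuous signals that argument is incomplete (see the Appendix).
Derpich and {\O}stergaard returned to these results in~\cite{do21}. We did not
have the text of that article at hand, so our detailed comparisons are
with~\cite{dso13}.

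In this paper, we replace all three ingredients by a single line, namely
\eqref{eq:step2} below. It says that the dependence between $\theta^k$ and
$s^k$, conditioned on the signals seen so far at the two ends of the block,
drops at time $i$ by at least the $i$-th term of the gap in~\eqref{eq:dso}.
Hence
\begin{align}\label{eq:sandwich}
 I(x^k\to y^k)\leq I(\theta^k;y^k)\leq I(x^k\to y^k)+I(\theta^k;s^k),
\end{align}
and the conservation law is the case $I(\theta^k;s^k)=0$.

The second inequality in~\eqref{eq:sandwich} assumes that the window of inputs
read by the block does not shrink with time. Every constant delay has this
property, but the time-varying delays admitted in~\cite{dso13} need not. We
show that the equality claimed there holds for all systems with a given delay
profile exactly when the profile has this property. Thus we prove the theorem
for every delay profile for which it is true.

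The monotonicity behind~\eqref{eq:step2} is not ours. That an interactive
exchange of messages cannot increase conditional dependence is a classical
tool in secret-key agreement, due to Maurer~\cite{maurer93} and to Ahlswede
and Csisz\'ar~\cite{ac93}. Summing such increments over time is the
dependence-balance method of Hekstra and Willems~\cite{hw89}; see
also~\cite{gk20}. The first step of our proof, \eqref{eq:step1}, is the
chain-rule expansion used in~\cite{dso13}. Our contribution is to notice that
the remainder in that expansion is itself a dependence-balance increment, so
that the two steps together prove the whole theorem. We have not seen the
second inequality in~\eqref{eq:sandwich} stated before.

Section~\ref{sec:prelim} fixes the model and the notation. The results are
stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:appl} gives two consequences, and Section~\ref{sec:concl}
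concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{System Description}
We use the model of~\cite{dso13}. The exogenous signals $r,p,s,q$ are
sequences of real random vectors with an arbitrary joint distribution. They
drive the loop $u\to e\to x\to y\to u$ according to
\begin{equation}\label{eq:loop}
\begin{aligned}
 e(i)&=\Ss_1(u^{i-d_1(i)},r^i), &\qquad x(i)&=\Ss_2(e^{i-d_2(i)},p^i),\\
 y(i)&=\Ss_3(x^{i-d_3(i)},s^i), &\qquad u(i)&=\Ss_4(y^{i-d_4(i)},q^i).
\end{aligned}
\end{equation}
The maps $\Ss_1,\ldots,\Ss_4$ are measurable and may depend on $i$. The delays
are deterministic non-negative integers with $d_1(i)+\cdots+d_4(i)\geq1$ for
all $i$. A sequence with a non-positive superscript is empty.

Fix a horizon $k$ and write
\begin{align*}
 \theta^i\triangleq(p^i,q^i,r^i),\qquad
 n(i)\triangleq\max\{i-d_3(i),0\},\qquad z_i\triangleq x^{n(i)},
\end{align*}
with $z_0$ empty. Thus $z_i$ is the window of inputs read by $\Ss_3$ at time
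$i$. For $1\leq i\leq k$, the loop has the following two properties:
\begin{align}
 &z_i\text{ is a function of }(\theta^i,y^{i-1}),\label{eq:F1}\\
 &y(i)\text{ is a function of }(z_i,s^k).\label{eq:F2}
\end{align}
The second is the equation of $\Ss_3$. For the first, substitute the equations
of $\Ss_2$, $\Ss_1$ and $\Ss_4$ into $z_i$, in that order. No substitution
raises a time index, so $z_i$ is a function of $(\theta^i,y^i)$. The sample
$y(i)$ can appear only if all four delays vanish at time $i$, which is
excluded.

We say that the windows are \emph{nested} if
\begin{align}\label{eq:nested}
 n(1)\leq n(2)\leq\cdots\leq n(k),
\end{align}
so that each $z_{i-1}$ is a prefix of $z_i$. This holds whenever $d_3$ is
constant or increases by at most one per sample. It places no condition on
$d_1$, $d_2$ or $d_4$.

\subsection{Directed Informations and the Chain Rule}
With the forward delay taken into account as in~\cite{dso13}, the three
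directed informations in~\eqref{eq:dso} are
\begin{align*}
 I(x^k\to y^k)&\triangleq\sum_{i=1}^k I(z_i;y(i)\mid y^{i-1}),\\
 I(\theta^k\to y^k)&\triangleq\sum_{i=1}^k I(\theta^i;y(i)\mid y^{i-1}),\\
 I(\theta^k\to y^k\parallel x^k)&\triangleq
 \sum_{i=1}^k I(\theta^i;y(i)\mid z_i,y^{i-1}).
\end{align*}

We use only the textbook properties of conditional mutual information, which
hold for arbitrarily distributed random vectors~\cite{wyner78,gray11}. The
quantity $I(a;c\mid w)$ lies in $[0,\infty]$, is symmetric in $a$ and $c$, and
vanishes when $a$ and $c$ are conditionally independent given $w$. It obeys
the chain rule
\[
 I(a,b;c\mid w)=I(a;c\mid w)+I(b;c\mid a,w).
\]
If $a$ is a function of $(b,w)$, then $I(a;c\mid b,w)=0$. Expanding
$I(a,b;c\mid w)$ in both orders therefore gives the form we need:
\begin{align}\label{eq:rule}
 I(b;c\mid w)=I(a;c\mid w)+I(b;c\mid a,w)
 \qquad\text{if $a$ is a function of $(b,w)$.}
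\end{align}
We never subtract informations, so no finiteness assumption is required.

\section{Information Identities and Inequalities}\label{sec:results}
\subsection{The Conservation Law}
Our first result consists of~\eqref{eq:dso}, its case of equality, and an
estimate of the gap.

\begin{thm}\label{thm:main}
\textit{In the system~\eqref{eq:loop}, for every $k$,
\begin{align}
 I(\theta^k\to y^k)&=I(x^k\to y^k)+I(\theta^k\to y^k\parallel x^k),
 \label{eq:identity}\\
 I(x^k\to y^k)&\leq I(\theta^k;y^k).\label{eq:lower}
\end{align}
If the windows are nested, then also
\begin{align}
 I(\theta^k;y^k)&\leq I(x^k\to y^k)+I(\theta^k;s^k),\label{eq:upper}\\
 I(\theta^k\to y^k\parallel x^k)&\leq I(\theta^k;s^k).\label{eq:leak}
\end{align}
In particular, if the windows are nested and $s^k\Perp\theta^k$, then
$I(x^k\to y^k)=I(\theta^k\to y^k)=I(\theta^k;y^k)$.}
\end{thm}

\begin{rem}
Identity~\eqref{eq:identity} is the equality in~\eqref{eq:dso}, written so that
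it also makes sense when the subtracted term is infinite. In~\cite{dso13} that
term is interpreted as information leaking to $y$ through $s$.
Inequality~\eqref{eq:leak} bounds the size of this leak.
\end{rem}

\begin{rem}
The bound~\eqref{eq:upper} is attained for every joint law of $(\theta,s)$, by
taking $x(i)=0$ and $y(i)=s(i)$.
\end{rem}

\subsection{The Role of the Forward Delay}
The next result is not needed for Theorem~\ref{thm:main}. It shows that
condition~\eqref{eq:nested} cannot simply be dropped, and describes what holds
in its absence.

\begin{thm}\label{thm:delay}
\textit{Fix $k$ and delays for which~\eqref{eq:nested} fails.
\begin{enumerate}
\item There is a system~\eqref{eq:loop} with these delays, binary signals and
$s\Perp\theta$, for which $I(x^k\to y^k)=0$ and $I(\theta^k;y^k)=1$ bit.
\item Every system with these delays satisfies all the conclusions of
Theorem~\ref{thm:main} once the directed informations are computed with the
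forward delay $\bar d_3(i)\triangleq i-\max_{j\leq i}n(j)$.
\item If the whole sequence $y^i$ is a function of $(z_i,s^i)$ for each
$i\leq k$, then~\eqref{eq:upper} holds with the original delay. In that case
$s^k\Perp\theta^k$ again implies equality in~\eqref{eq:lower}.
\end{enumerate}}
\end{thm}

The delay $\bar d_3$ counts every input sample that has reached $\Ss_3$ by time
$i$. The hypothesis of part~3 is the way in which blocks are described
in~\cite[Lemma~1]{dso13}.

\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:F1} and~\eqref{eq:rule}, for $1\leq i\leq j\leq k$,
\begin{align}\label{eq:step1}
 I(\theta^j;y(i)\mid y^{i-1})
 =I(z_i;y(i)\mid y^{i-1})+I(\theta^j;y(i)\mid z_i,y^{i-1}).
\end{align}
Summing over $i$ with $j=i$ gives~\eqref{eq:identity}. Summing with $j=k$ gives
\begin{align}\label{eq:gap}
 I(\theta^k;y^k)=I(x^k\to y^k)+\sum_{i=1}^k\ell_i,
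 \qquad \ell_i\triangleq I(\theta^k;y(i)\mid z_i,y^{i-1})\geq0,
\end{align}
and hence~\eqref{eq:lower}.

Now let the windows be nested, and put
$J_i\triangleq I(\theta^k;s^k\mid z_i,y^i)$. Then
\begin{align}\label{eq:step2}
 J_{i-1}\overset{(a)}{\geq}I(\theta^k;s^k\mid z_i,y^{i-1})
 \overset{(b)}{=}\ell_i+J_i .
\end{align}
Both steps are instances of~\eqref{eq:rule}. In $(a)$, the window $z_i$ extends
$z_{i-1}$ and is a function of $\theta^k$ and the conditioning variables,
by~\eqref{eq:F1}; we drop the term $I(z_i;s^k\mid z_{i-1},y^{i-1})$. In $(b)$,
the sample $y(i)$ is a function of $s^k$ and the conditioning variables,
by~\eqref{eq:F2}.

Iterating~\eqref{eq:step2} yields $\sum_i\ell_i\leq J_0=I(\theta^k;s^k)$.
With~\eqref{eq:gap}, this is~\eqref{eq:upper}. It also gives~\eqref{eq:leak},
since $I(\theta^i;y(i)\mid z_i,y^{i-1})\leq\ell_i$. The last assertion is the
case $I(\theta^k;s^k)=0$.
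\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:delay}]
1) Choose $j\in\{2,\ldots,k\}$ with $n(j)<n(j-1)$, and let $m=n(j-1)\geq1$.
Let $p(m)$ and $s(1)$ be independent fair bits, and set all other exogenous
samples to zero. Take $e(i)=u(i)=0$ and $x(i)=p(i)$ for all $i$, and
\begin{align*}
 y(j-1)=x(m)\oplus s(1),\qquad y(j)=s(1),\qquad y(i)=0\ \text{ otherwise}.
\end{align*}
These maps have the form~\eqref{eq:loop}. In $I(x^k\to y^k)$, the term $i=j-1$
equals $I(p(m);p(m)\oplus s(1))=0$. The term $i=j$ vanishes because $z_j$ is
constant, and the remaining terms vanish because $y(i)$ is constant. However,
$p(m)=y(j-1)\oplus y(j)$, so $I(\theta^k;y^k)=1$ bit.

2) The windows defined by $\bar d_3$ are nested and contain the original ones,
so $\Ss_3$ may be regarded as a map with delay $\bar d_3$. Moreover,
$\bar d_3(i)=0$ only if $d_3(i)=0$, so the total delay is still at least one.
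Thus Theorem~\ref{thm:main} applies.

3) Let $z_i'$ be the shortest of $z_i,\ldots,z_k$. These windows are nested.
They satisfy~\eqref{eq:F1} because $z_i'$ is a prefix of $z_i$. They
satisfy~\eqref{eq:F2} because $z_i'=z_j$ for some $j\geq i$, and $y^j$ is a
function of $(z_j,s^j)$. The proof of~\eqref{eq:upper} used nothing else, so
\begin{align*}
 I(\theta^k;y^k)\leq\sum_{i=1}^k I(z_i';y(i)\mid y^{i-1})+I(\theta^k;s^k).
\end{align*}
Replacing $z_i'$ by the longer window $z_i$ cannot decrease the sum.
\end{IEEEproof}

\section{Potential Applications}\label{sec:appl}
Inequality~\eqref{eq:upper} allows one to replace an independence hypothesis by
an additive penalty. For instance, with nested windows,
\begin{align*}
 I(r^k;y^k)\leq I(x^k\to y^k)+I(\theta^k;s^k),
\end{align*}
since $r^k$ is part of $\theta^k$. This extends~\eqref{eq:massey_bound} to
channels whose noise is correlated with the message or with the feedback noise.

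Similarly, suppose that all the delays are constant. Then $e^{i-d_2-d_3}$ is a
function of $(\theta^k,y^{i-1})$, and~\eqref{eq:rule} gives
\begin{align*}
 I(e^k\to y^k)\triangleq\sum_{i=1}^k I(e^{i-d_2-d_3};y(i)\mid y^{i-1})
 \leq I(\theta^k;y^k)\leq I(x^k\to y^k)+I(\theta^k;s^k).
\end{align*}
When $s\Perp\theta$, this is the constant-delay case of the directed
data-processing inequality~\cite[Theorem~4]{dso13}.

\section{Conclusions}\label{sec:concl}
We have derived the main theorem of~\cite{dso13} from three uses of the chain
rule, for arbitrarily distributed signals. Its identity and inequality hold for
all admissible delays. Its case of equality holds for all systems with given
delays precisely when the input windows are nested. In that case, the gap
between the mutual and the directed information never exceeds the initial
dependence $I(\theta^k;s^k)$, and independence is simply the situation in which
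this bound is zero.

\section{Appendix}
We explain why the proof of~\cite[Lemma~1]{dso13} does not cover continuous
signals as it stands. Nothing above depends on this example.

That proof considers independent $r,q$ and signals satisfying $y=\Ss_1(r,u)$
and $u=\Ss_2(q,y)$. It observes that fixing $(u,y)$ confines $(r,q)$ to a
product set, and infers that $r$ and $q$ are independent given $(u,y)$. The
loop delay is never used.

Let $r=(\alpha,v_1)$ and $q=(\beta,v_2)$, where $\alpha,\beta$ are uniform on
$\{0,\tfrac12\}$, the variables $v_1,v_2$ have the standard normal density
$\varphi$, and all four are independent. The equations
\begin{align*}
 y=\alpha u+v_1,\qquad u=\beta y+v_2
\end{align*}
have a unique solution, and the product-set observation applies to them. Given
$(\alpha,\beta)$, the pair $(u,y)$ has density
\[
 (1-\alpha\beta)\,\varphi(y-\alpha u)\,\varphi(u-\beta y).
\]
The conditional law $\pi$ of $(\alpha,\beta)$ given $(u,y)$ therefore satisfies
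\begin{align*}
 \frac{\pi(0,0)\,\pi(\tfrac12,\tfrac12)}{\pi(0,\tfrac12)\,\pi(\tfrac12,0)}
 =\frac34\neq1,
\end{align*}
so $r$ and $q$ are not conditionally independent.

This loop has no delay and lies outside~\eqref{eq:loop}. It shows that, for
general distributions, the product-set observation alone is not enough, and
that the order in which the signals are generated must enter the argument. In
our proof it enters through~\eqref{eq:F1}.

\end{document}
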